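# Approximate Correlation Clustering with a Faulty Same-Cluster Oracle

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ailon, Bhattacharya and Jaiswal showed that same-cluster queries give an efficient $(1+\varepsilon)$-approximation for $\mathsf{MinDisAgree}[k]$, and asked whether this is still possible when the oracle makes mistakes. We settle this question for an oracle whose answer on each pair is wrong, independently and persistently, with probability $p$. The answer is no for every $p>0$. Unless $\mathsf{NP}=\mathsf{RP}$, there is no polynomial-time approximation scheme, even if all pairs may be queried. We also show that small clusters are the only obstacle. For every $p<1/2$, cost $(1+\varepsilon)\mathrm{OPT}+O_{\varepsilon,p}(k)$ is achievable in polynomial time, and an additive term linear in $k$ is necessary.

The two bounds locate the approximation threshold. As $p\to0$ the best ratio is $1+p^{\Theta(1)}$. For fixed $p$ and optimal clusters of size at least $m$, it is $1+\widetilde\Theta_p(1/m)$. If in addition the bound $k$ does not constrain the optimum, it is $1+e^{-\Theta(Jm)}$ for large $m$, where $J=(1-2p)\ln\frac{1-p}{p}$.

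## 1 Introduction

An instance of correlation clustering is a complete graph on $n$ vertices whose edges are labelled positive or negative [BBC]. We identify the instance with its set $E$ of positive edges, and a clustering $\mathcal C$ with the set of pairs it keeps together. The number of disagreements is then $\mathrm{cost}(\mathcal C)=|E\triangle\mathcal C|$. The problem $\mathsf{MinDisAgree}$ asks for a clustering of minimum cost, and $\mathsf{MinDisAgree}[k]$ allows at most $k$ clusters.

Both problems are APX-hard when $k$ is part of the input [CGW]. The best known ratio for $\mathsf{MinDisAgree}$ is just below $4/3$ [AK], and $\mathsf{MinDisAgree}[k]$ has a constant-factor approximation [DGRWW]. The approximation schemes of Giotis and Guruswami [GG] and of Karpinski and Schudy [KS] take time exponential in $k$.

In the semi-supervised (SSAC) framework of Ashtiani et al. [AKB], an oracle holds an optimal clustering $\mathcal C^*$ and reports whether two given vertices are together in it. Ailon, Bhattacharya and Jaiswal [ABJ] used such an oracle to obtain a $(1+\varepsilon)$-approximation for $\mathsf{MinDisAgree}[k]$ in time polynomial in $n$, $k$ and $1/\varepsilon$. Saha and Subramanian [SS] solve $\mathsf{MinDisAgree}$ exactly with $2\,\mathrm{OPT}$ queries. Both results need correct answers, and [ABJ] leaves open whether an efficient $(1+\varepsilon)$-approximation exists with a faulty oracle.

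In this work we answer that question in the usual model of a faulty oracle [MT, MS]. An arbitrary optimal solution $\mathcal C^*$ of $\mathsf{MinDisAgree}[k]$ is fixed, and $\mathrm{OPT}$ is its cost. The answer on each pair is then flipped independently with a known probability $p\in(0,1/2)$. Repeating a query returns the same answer. We call $k$ *slack* if $\mathcal C^*$ is also optimal for $\mathsf{MinDisAgree}$. We measure the quality of the oracle by
$$J=(1-2p)\ln\frac{1-p}{p},$$
the Kullback–Leibler divergence between its two answer distributions. Note that $p\le e^{-J}$. Hidden constants are absolute unless a subscript says otherwise.

**Theorem 1 (Main result: Upper bound).** *There is a constant $A$ with the following property. Fix $p\in(0,1/2)$, $\varepsilon\in(0,1/2]$ and an integer $\ell\ge AJ^{-1}\ln(1/\varepsilon)$. Put $L=3\ell$ if $k$ is slack, and $L=3\ell/\varepsilon$ otherwise. Let $n_L\le kL$ be the number of vertices in clusters of $\mathcal C^*$ of size at most $L$. There is a randomized algorithm, polynomial in $n$ and $k$, that outputs at most $k$ clusters with expected cost at most*
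$$(1+O(\varepsilon))\,\mathrm{OPT}+O(\ell\, n_L).$$
*If $p\le\varepsilon^6$, the last term can be dropped.*

The additive term cannot be removed in general, however small the error rate is.

**Theorem 2 (Main result: Lower bound).** *There are constants $c,C>0$ with the following property. Fix a rational $p\in(0,1/2)$ and an integer $m\ge1$, and suppose that every cluster of $\mathcal C^*$ is promised to have at least $m$ vertices. Unless $\mathsf{NP}=\mathsf{RP}$, no randomized polynomial-time algorithm, even one given the answers on all pairs, finds with probability $2/3$ a solution of cost at most*

*(a) $\mathrm{OPT}+\frac cm e^{-CJm}(\mathrm{OPT}+k)$ on instances where $k$ is slack, or*

*(b) $\left(1+\frac cm e^{-CJ}\right)\mathrm{OPT}$ on general instances.*

**Corollary 3.** *Assume $\mathsf{NP}\ne\mathsf{RP}$. The best polynomial-time approximation ratio $\rho$ satisfies the following bounds.*

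| Promise on $\mathcal C^*$ | $\rho-1$ is at least | $\rho-1$ is at most |
|---|---|---|
| none | $\Omega(p^{O(1)})$ | $O(p^{1/6})$ |
| clusters of size $\ge m$ | $\Omega(e^{-O(J)}/m)$ | $O\big((1+J^{-1}\ln m)/m\big)$ |
| clusters of size $\ge m$, $k$ slack | $\Omega(e^{-O(Jm)}/m)$ | $O(e^{-\Omega(Jm)})$ |

The bounds in the last row match up to the constant in the exponent whenever $Jm\ge\ln m$. This holds for every $m$ if $p\le1/4$. None of the cluster sizes involved grows with $n$.

For the lower bound, the reduction must produce the oracle's answers without knowing an optimal clustering. We let each local choice be realised by one of many interchangeable gadgets. The noise then hides almost all choices, and we start from a gap problem that stays hard when the remaining ones leak. For the upper bound, we denoise the oracle on positive edges only, and show that approximate knowledge of the positive edges inside $\mathcal C^*$ is enough. Section 2 proves the lower bounds and Section 3 the upper bounds.

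**Related Works.** Recovery of a hidden clustering from a faulty oracle was studied by Mitzenmacher and Tsourakakis [MT], Mazumdar and Saha [MS], and Peng and Zhang [PZ]. There is no input graph in that setting, and the recoverable clusters must grow with $n$. Ailon et al. [ABJK] considered a faulty oracle for $k$-means. Ghoshal, Makarychev and Makarychev [GMM] and Attias, Gao and Reyzin [AGR] proved hardness of constraint satisfaction with sufficiently weak advice, under ETH-type assumptions. Theorem 2 covers arbitrarily accurate oracles and assumes only $\mathsf{NP}\neq\mathsf{RP}$.

Our starting gap problem is a form of zero-knowledge PCP [KPT, GOS]. The statements in those papers do not cover leakage of a constant fraction of the proof, so we prove the form we need. It combines Dinur's gap amplification [D], bivariate secret sharing [BGW], the observation that local transformations preserve zero knowledge [GOS], and the recursive analysis of random leakage used for private circuits [AIS]. The trusted edges in Section 3 follow the agreement and preclustering ideas of [CLMNPT, CLLN].

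## 2 Lower Bounds with a Faulty Oracle

We reduce from 3-colourability of graphs $\Gamma$ of maximum degree 4, which is NP-hard [GJ]. The reduction passes through constraint graphs and exact cover to correlation clustering.

### 2.1 A gap problem that tolerates leakage

A *constraint graph* $\Psi$ has variables over an alphabet $\Sigma$ and a binary constraint on each edge. Loops and parallel edges are allowed. Let $\mathrm{unsat}(\Psi)$ be the least fraction of constraints violated by an assignment.

We use Dinur's Preprocessing, Amplification and Composition Lemmas [D], together with the assignments that witness their completeness. They provide absolute constants $d,\beta_1,\beta_2,\beta_3>0$, an alphabet $\Sigma_0$ with $|\Sigma_0|\ge3$, and three polynomial-time transformations. Each preserves satisfiability and increases the size by a constant factor.

- *Preprocessing* replaces each variable by one copy per incident constraint, all with the same intended label. The result is a $d$-regular expander with unsat at least $\beta_1\mathrm{unsat}(\Psi)$.
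- *Powering* with a constant $t$ applies to a preprocessed graph over $\Sigma_0$. The result has the same variables, degree $d^t$, and unsat at least $\beta_2\sqrt t\min(\mathrm{unsat}(\Psi),1/t)$. The intended label of a variable lists the old labels within distance $\lceil t/2\rceil$.
- *Composition* applies over any constant alphabet. The result is over $\Sigma_0$ and has unsat at least $\beta_3\mathrm{unsat}(\Psi)$. Each variable becomes a block of constant size that encodes its label. Each constraint becomes a gadget of constant size on its two blocks and some private variables, whose intended values depend only on the two labels.

We add a fourth transformation.

**Lemma 4 (Masking).** *Fix $\Sigma$ and an integer $T\ge1$. There is a polynomial-time map from constraint graphs $\Psi$ over $\Sigma$ to constraint graphs $\Psi'$ over a constant alphabet with $\mathrm{unsat}(\Psi')\ge\mathrm{unsat}(\Psi)/48$. It replaces each variable and each constraint by a gadget of constant size. Every new variable has one or two old variables as its owners.*

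*Moreover, each satisfying assignment $\sigma$ of $\Psi$ yields a random satisfying assignment $\sigma'$ of $\Psi'$ with the following property. Let $W$ be a set of new variables, and let $U$ be the set of old variables that own more than $T$ members of $W$. Then $\sigma'|_W$ can be sampled in polynomial time from $\sigma|_U$.*

*Proof.* Put $h=2|\Sigma|T$. Embed $\Sigma$ in a prime field $\mathbb F$ with $q$ nonzero elements, where $q$ is sufficiently large in terms of $h$. Indices $i,j$ range over the nonzero elements. For each constraint $e=uv$, choose polynomials $Q_1,Q_2,Q_3$ of degree at most $2|\Sigma|$ whose common zeros in $\mathbb F^2$ are exactly the allowed pairs. Two of them enforce membership in $\Sigma$, and the third interpolates the indicator of violation.

For each old variable $v$ and each $i$ there is a *share* $(v,i)\in\mathbb F$, owned by $v$. For each $e=uv$ there are $q$ *rows* and $q$ *columns*, owned by $u$ and $v$. Each row or column holds a vector of five univariate polynomials of degree at most $h$. Let $(a_1,\dots,a_5)$ be the value of row $i$ at $0$. For every $(e,i,j)$ we impose three constraints:

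1. Row $i$ at $j$ equals column $j$ at $i$, and $Q_l(a_1,a_2)=i\,a_{2+l}$ for $l=1,2,3$.
2. $a_1$ equals the share $(u,i)$.
3. $a_2$ equals the share $(v,i)$.

*Completeness.* For each $v$, choose a uniform polynomial $A_v$ of degree at most $T$ with $A_v(0)=\sigma(v)$, and use the shares $A_v(i)$. The vector
$$R_e(X)=\big(A_u,\ A_v,\ Q_1(A_u,A_v)/X,\ Q_2(A_u,A_v)/X,\ Q_3(A_u,A_v)/X\big)$$
consists of polynomials of degree at most $h$. Choose $P_e(X,Y)$ of individual degrees at most $h$ uniformly subject to $P_e(X,0)=R_e(X)$. Use the rows $P_e(i,Y)$ and the columns $P_e(X,j)$. All constraints hold.

*Soundness.* Fix an assignment of $\Psi'$. Let $A_v$ be the polynomial of degree at most $h$ that agrees with more than $3q/4$ shares of $v$, if there is one. It is unique. Label $v$ by $A_v(0)$ if this is defined and lies in $\Sigma$, and arbitrarily otherwise. It suffices to show that $e$ is satisfied whenever fewer than $q^2/16$ of its $3q^2$ constraints fail.

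Call $i$ *sound* if fewer than $q/4$ constraints indexed by $(e,i,\cdot)$ fail. More than $3q/4$ indices are sound. Take $4(h+1)$ sound rows. By averaging, at least $q/2$ columns each agree with at least half of them. By the pigeonhole principle, some $h+1$ columns all agree with one set $I$ of $2(h+1)$ sound rows.

Interpolate $P(X,Y)$ through these columns. Every row $i\in I$ equals $P(i,Y)$. By averaging again, at least $q/2$ columns agree with at least $h+1$ rows of $I$, and so equal $P(X,j)$. Each sound row agrees with more than $q/4>h$ of these columns, so it equals $P(i,Y)$.

Write $P(X,0)=(R_1,\dots,R_5)$. The constraints at sound indices give $R_1=A_u$ and $R_2=A_v$. They also show that $Q_l(A_u,A_v)-XR_{2+l}$ has more than $3q/4$ roots, so it is zero. Setting $X=0$ shows that $e$ is satisfied.

*Sampling.* For $v\in U$, sample $A_v$ as above. For $v\notin U$, at most $T$ indices occur among the members of $W$ that $v$ owns. The values of $A_v$ at these indices are uniform and independent, so we sample them. If both ends of $e$ are in $U$, sample $P_e$ as above.

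Otherwise, let $I$ be the set of indices of the rows and columns of $e$ in $W$. Then $|I|\le T$, and the sampled values determine $R_e$ on $I$. Take any $R'$ of degree at most $h$ that equals $R_e$ on $I$, and sample $P_e$ with $R'$ in place of $R_e$. Adding
$$(R_e-R')(X)\prod_{j\in I}(1-Y/j)$$
is a bijection from these choices of $P_e$ to the true ones. It changes no row or column indexed by $I$, so the sample has the right distribution. ∎

Call a random set $W$ *$\lambda$-sparse* if $\Pr[S\subseteq W]\le\lambda^{|S|}$ for every set $S$.

**Lemma 5.** *There are constants $\alpha,\lambda,\Delta>0$ and a polynomial-time map from graphs $\Gamma$ to constraint graphs $\Psi$ over $\Sigma_0$ of degree at most $\Delta$ such that:*

1. *If $\Gamma$ is not 3-colourable, then $\mathrm{unsat}(\Psi)\ge\alpha$.*
2. *If $\Gamma$ is 3-colourable, then $\Psi$ has a random satisfying assignment $\sigma$ with the following property. For every $\lambda$-sparse $W$ independent of $\sigma$, the pair $(W,\sigma|_W)$ can be sampled from $\Gamma$ and $W$ in polynomial time, within total variation distance $1/20$.*

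*Proof.* Write 3-colourability as a constraint graph over $\Sigma_0$. A *round* consists of preprocessing, powering, masking and composition, in this order. Choose $t$ so large that a round takes unsat from $x$ to at least $\min(2x,\alpha)$, for some constant $\alpha>0$. This choice does not depend on $T$. Let $b$ bound the number of old labels listed in a powered label, and put $T=16b$.

Preprocessing resets the degree, so all degrees stay below a constant $\Delta$. Perform $R=\lceil\log_2|\Gamma|\rceil+3$ rounds, where $|\Gamma|$ counts vertices and edges. The output has polynomial size, and (1) holds. For (2), push a fixed colouring through all rounds to obtain $\sigma$.

Consider one round. An output variable $w$ depends on at most two masked variables. Each of these has at most two owners, and the label of each owner is read from at most $b$ input variables. Let $\mathrm{src}(w)$ be the resulting set of at most $4b$ input variables. Since degrees and gadget sizes are bounded, each input variable lies in at most $K$ of these sets, for a constant $K$.

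For a set $W$ of output variables, let $\Phi(W)$ consist of the input variables that lie in $\mathrm{src}(w)$ for more than $8b$ members $w\in W$. Suppose a powered variable owns more than $T$ of the masked variables on which $W$ depends. Then more than $T/2=8b$ members of $W$ depend on variables it owns, so its label is determined by the labels on $\Phi(W)$. By Lemma 4, the labels on $W$ can be sampled from those on $\Phi(W)$.

If $S\subseteq\Phi(W)$, then $W$ contains at least $2|S|$ of the at most $K|S|$ variables $w$ for which $\mathrm{src}(w)$ meets $S$. Hence, if $W$ is $x$-sparse, then $\Phi(W)$ is $2^Kx^2$-sparse.

Take $\lambda=2^{-K-1}$. Going back through all $R$ rounds gives a $2^{-K-2^R}$-sparse subset of the vertices of $\Gamma$. This subset is empty except with probability at most $|\Gamma|2^{-8|\Gamma|}\le1/256$. When it is empty, we sample forward through the rounds without knowing the colouring. ∎

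**Lemma 6.** *There are constants $s,\alpha',\mu>0$ and a polynomial-time map from graphs $\Gamma$ to set systems $\mathcal S$ on $O(|\mathcal S|)$ elements, with all set sizes in $\{3,6,\dots,s\}$, such that:*

1. *If $\Gamma$ is not 3-colourable, then every subfamily of disjoint sets leaves at least $\alpha'|\mathcal S|$ elements uncovered.*
2. *If $\Gamma$ is 3-colourable, then there is a random exact cover $\mathcal X$ with the following property. Suppose each set reveals whether it belongs to $\mathcal X$, independently with probability $\mu$. The revealed information can be sampled from $\Gamma$ in polynomial time, within distance $1/20$.*

*Proof.* Take $\Psi$ from Lemma 5 and discard isolated variables. The elements are the variables $v$, the constraints $e$, and the pairs $(\xi,a)$, where $\xi$ is an end of a constraint and $a\in\Sigma_0$. The sets are
$$S_{v,a}=\{v\}\cup\{(\xi,a'):\xi\text{ is at }v,\ a'\ne a\},\qquad S_{e,a,a'}=\{e,(\xi_1,a),(\xi_2,a')\},$$
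where $\xi_1,\xi_2$ are the ends of $e$ and $(a,a')$ is allowed by $e$. Finally, replace each element by three copies.

A satisfying assignment selects an exact cover. Conversely, given disjoint sets, label $v$ by $a$ if $S_{v,a}$ is among them. If $e=uv$ and the elements $e,u,v$ are all covered, disjointness forces $e$ to be satisfied. An uncovered element affects at most $\Delta$ constraints, which proves (1).

The status of a set depends on at most two variables, and each variable affects at most a constant number $K'$ of sets. The variables on which the revealed sets depend therefore form a $2^{K'}\sqrt\mu$-sparse set. Taking $\mu=(\lambda2^{-K'})^2$ proves (2). ∎

### 2.2 Reduction to correlation clustering

Fix integers $\kappa\ge8$ and $D\ge1$. The elements of $\mathcal S$ become vertices, called *hubs*. For each set $S=\{h_1,\dots,h_r\}$ we create $D$ copies of the following ring gadget, adapted from the reduction to three-dimensional matching in [GJ].

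A copy has *private* vertices $x_i,y_i,z_i$ for $i\in\mathbb Z_r$. Its *on-triples* are the sets $\{h_i,x_i,y_i\}$ and $\{z_{3j-2},z_{3j-1},z_{3j}\}$. Its *off-triples* are the sets $\{y_i,x_{i+1},z_i\}$. Suppose that disjoint triples cover all its private vertices. Following the ring shows that they are either exactly the on-triples or exactly the off-triples.

Let $\mathcal T$ be the family of all triples, and call hubs and private vertices *ground* vertices. For each $\tau\in\mathcal T$, add a *core* $K_\tau$ of $\kappa$ new vertices and make $K_\tau\cup\tau$ a positive clique. All other pairs are negative. Call this instance $G_0$, and its vertex set $V_0$.

For a vertex set $C$, let $\mathrm{gain}(C)$ be the number of positive pairs in $C$ minus the number of negative pairs. If $C$ has $t$ ground vertices and $x$ core vertices, define
$$y(C)=(\kappa+1)t+\tfrac{\kappa-1}{2}x,\qquad \mathrm{def}(C)=y(C)-\mathrm{gain}(C).$$
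With $B=|E|-y(V_0)$, every clustering has cost $B+\sum_C\mathrm{def}(C)$. Counting edges gives $B\le(3\kappa+3)|\mathcal T|$.

**Lemma 7.** *We have $\mathrm{def}(C)\ge0$, with equality for $C=K_\tau$ and $C=K_\tau\cup\tau$. Moreover, $\mathrm{def}(C)\ge t/2$ unless the ground vertices of $C$ form a triple of $\mathcal T$.*

*Proof.* The two equalities follow by substitution. Let $Z$ be the set of ground vertices of $C$. A core vertex has at most $\min(x,\kappa)-1$ positive neighbours among the core vertices of $C$. So pairs of core vertices contribute at most $\frac x2(\kappa-1-|x-\kappa|)$ to the gain.

The pairs between one core vertex and $Z$ contribute at most
$$w=\max\Big(0,\ \max_{\tau}\,(2|\tau\cap Z|-t)\Big)\le3 .$$
Since $\kappa\ge8$, we have $wx-\frac x2|x-\kappa|\le w\kappa$. Therefore
$$\mathrm{def}(C)\ge\kappa(t-w)+t-\mathrm{gain}(Z).$$

If $Z$ lies in a triple, the right side is at least $t-\binom t2$. This equals $0,1,1,0$ for $t=0,1,2,3$.

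Otherwise $w\le\max(0,\min(t-2,6-t))\le t/2$. Each positive edge between ground vertices has a private end, and a private vertex has at most four ground neighbours. So $\mathrm{gain}(Z)\le4t$, and $\mathrm{def}(C)\ge\kappa t/2-3t\ge t$. ∎

Given an exact cover, switch on one uniformly random copy of the gadget for each set of the cover, independently, and switch off all other copies. Form the cluster $K_\tau\cup\tau$ for each triple in use and the cluster $K_\tau$ for every other triple. We call the result the *planted clustering*. It has $|\mathcal T|$ clusters, each of size at least $\kappa$. By Lemma 7 it costs $B$ and is optimal for $\mathsf{MinDisAgree}$.

**Lemma 8.** *If $\Gamma$ is not 3-colourable, every clustering of $G_0$ costs at least $B+\theta$, where $\theta=\alpha'|\mathcal S|/(2s+2)$.*

*Proof.* Consider the triples of $\mathcal T$ that form the ground part of some cluster, and suppose they miss $z$ ground vertices. By Lemma 7 the cost is at least $B+z/2$.

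At most $z$ gadgets have a missed private vertex. Every other gadget is fully on or fully off. The sets that have a fully on gadget are disjoint, and they leave at most $z+sz$ hubs uncovered. Lemma 6 gives $z\ge\alpha'|\mathcal S|/(s+1)$. ∎

The next lemma shows why the copies hide the cover.

**Lemma 9 (Dilution).** *Fix true answers on $D$ disjoint blocks of at most $r$ pairs each, and let $\mathcal D_0$ be the distribution of the faulty answers. Let $\mathcal D_1$ be their distribution when the true answers in one uniformly random block are first complemented. The distance between $\mathcal D_0$ and $\mathcal D_1$ is at most $e^{Jr}/\sqrt D$.*

*Proof.* Put $\delta=1-2p$. Under $\mathcal D_0$, the likelihood ratio for complementing one pair has second moment
$$\frac{p^2}{1-p}+\frac{(1-p)^2}{p}=\frac{1+3\delta^2}{1-\delta^2}\le e^{2J}.$$
The inequality holds because the logarithm of the fraction is at most $3\delta^2+\sum_{j\ge1}\delta^{2j}/j$, while $2J=4\sum_{j\ge1}\delta^{2j}/(2j-1)$.

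The ratio $\mathcal D_1/\mathcal D_0$ is thus an average of $D$ independent variables, each with mean $1$ and variance at most $e^{2Jr}$. Apply the Cauchy–Schwarz inequality. ∎

*Proof of Theorem 2(a).* Take $\kappa=\max(m,8)$, $k=|\mathcal T|$ and $D=\lceil e^{16Js\kappa}/\mu^2\rceil$. Suppose $\Gamma$ is 3-colourable, and let $\mathcal C^*$ be the planted clustering for the random cover $\mathcal X$ of Lemma 6. We show how to sample the oracle's answers from $\Gamma$ alone.

Switching one gadget on changes the true answers on a block of at most $\frac73s(3\kappa+3)\le8s\kappa$ pairs. No triple contains two hubs, so each of these pairs contains a private or core vertex of that gadget, and different gadgets have disjoint blocks. Outside the blocks, the true answers are the same in all planted clusterings.

Given $\mathcal X$, the answers on the blocks of different sets are independent. For a set $S$ they have a distribution $\mathcal D_1$ if $S\in\mathcal X$, and $\mathcal D_0$ otherwise. By Lemma 9 these are within distance $\mu$. Hence there are distributions $\mathcal Q,\mathcal R_0,\mathcal R_1$ with
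$$\mathcal D_i=(1-\mu)\mathcal Q+\mu\mathcal R_i\qquad(i=0,1).$$
This is the passage from noisy to random leakage used in [DDF]. All these distributions have constant size.

So it suffices to reveal the status $i$ of each set with probability $\mu$, and to sample from $\mathcal R_i$ if it is revealed and from $\mathcal Q$ otherwise. By Lemma 6, we can sample all answers within distance $1/20$, plus a negligible rounding error.

Run the supposed algorithm, with its time bound enforced, on $G_0$ and the sampled answers. Accept if it returns a solution of cost less than $B+\theta$. By Lemma 8, a graph that is not 3-colourable is never accepted.

For a 3-colourable graph, $\mathrm{OPT}+k=O(\kappa D|\mathcal S|)$, whereas $\theta=\Omega(|\mathcal S|)$. For suitable $c$ and $C$, the guarantee in (a) is therefore below $B+\theta$. We then accept with probability at least $2/3-1/10>1/2$, so $\mathsf{NP}=\mathsf{RP}$. ∎

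*Proof of Theorem 2(b).* Build $G_0$ as above with $\kappa=8$, so that $D=O(e^{O(J)})$. Put $M=\max(m,100)$. For each $\tau\in\mathcal T$, add a pool of
$$D'=\lceil10^4|\mathcal T|^2e^{22JM}\rceil$$
*anchors*. An anchor is a positive clique on $M$ new vertices, with no other positive edges. Let $k=D'|\mathcal T|$ be the number of anchors.

We claim that every solution costs at least $M|V_0|$ plus the cost of some clustering of $G_0$. View the solution as $k$ possibly empty slots. The vertices of an anchor have identical labels towards all other vertices. Moving all of them to their cheapest slot does not increase the cost, so we may assume that no anchor is split.

Each vertex of $V_0$ in a slot with an anchor pays at least $M$. If $j$ slots have no anchor, then at least $j$ pairs of anchors share a slot. We can therefore charge $M^2$ to each slot without an anchor. Let such a slot contain $t$ vertices.

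- If $t\le M$, then $M^2\ge tM$.
- If $t>M$, break the slot into singletons in the induced clustering of $G_0$. Any $t$ vertices of $G_0$ span at most $10t$ positive edges. So this saves at least $\binom t2-20t\ge t^2/4$, and $M^2+t^2/4\ge tM$.

This proves the claim. By Lemma 8, if $\Gamma$ is not 3-colourable, every solution costs at least $M|V_0|+B+\theta$.

If $\Gamma$ is 3-colourable, take the planted clustering and merge the cluster containing $K_\tau$ with an independent uniformly random anchor from the pool of $\tau$. The other anchors stay alone. This solution costs $M|V_0|+B$, so it is optimal. All its clusters have size at least $m$.

Answers within $V_0$ are sampled as before, and true answers among anchor vertices are known. Condition on the planted clustering. The choice of anchor for $\tau$ complements one of $D'$ disjoint blocks of at most $11M$ pairs. By Lemma 9 and a union bound over $\tau$, the answers between $V_0$ and the anchors are within distance $1/100$ of those obtained when all true answers are No. So we can sample them too.

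Since $\mathrm{OPT}=O(MD|\mathcal S|)$, the proof concludes as in (a). ∎

## 3 Algorithm for $\mathsf{MinDisAgree}[k]$ with a Faulty Oracle

Write $N(v)$ for the positive neighbourhood of $v$, and $N[v]=N(v)\cup\{v\}$. Let $C(v)$ be the cluster of $v$ in $\mathcal C^*$, and put $c(v)=|N[v]\triangle C(v)|$. Then $\sum_vc(v)=2\,\mathrm{OPT}$. The *density* of a cut is the fraction of the pairs across it that are edges.

We use three known polynomial-time algorithms.

- **(K1)** Suppose positive pairs have weight $1$ and negative pairs have weight $w\le1$. Then minimum disagreement can be approximated within $3+2\ln(1/w)$ in expectation [JKMM].
- **(K2)** Given a graph and $\zeta>0$, one can either find a cut of density at most $\zeta$ or certify that all cuts have density at least $\zeta^2/9$. This is the Cheeger inequality for the Laplacian [Al, Mo]. On $s$ vertices, every cut has density at least $\lambda_2/s$, and the best sweep cut has density at most $2\sqrt{2\lambda_2/s}$.
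- **(K3)** When the positive edges form disjoint cliques, $\mathsf{MinDisAgree}[k]$ with $k$ in the input has a polynomial-time approximation scheme and a greedy 2-approximation [DGRWW, Appendix B and Lemma 3.4].

Set $\gamma=\varepsilon^5$ and $\eta=\varepsilon^6$. Call a positive edge $uv$ *trusted* if
$$|N[u]\triangle N[v]|\le\gamma\,|N[u]\cap N[v]|.$$
The algorithm first computes an estimate $H$ of $E\cap\mathcal C^*$. After that it makes no queries. The procedure $\mathsf{Test}$ is given in Section 3.2.

> $\mathsf{FaultyMinDisAgree}(k,\varepsilon,\ell)$
>
> (1) Put every trusted edge in $H$.
>
> (2) For every other positive edge $uv$, query the oracle on $uv$ if $p\le\eta$, and run $\mathsf{Test}(u,v)$ otherwise. Add $uv$ to $H$ if the answer is Yes.
>
> (3) Treat pairs in $H$ as positive with weight $1$, and all other pairs as negative with weight $\varepsilon^2$. Compute a clustering $\mathcal F_0$ by (K1).
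>
> (4) While (K2) finds a cut of $H$-density at most $\varepsilon^2$ inside a cluster, split that cluster. Call the result $\mathcal F$.
>
> (5) Treat $\mathcal F$ as an instance consisting of disjoint cliques. Return a $(1+\varepsilon)$-approximate solution with at most $k$ clusters, found by (K3).

### 3.1 Trusted edges

**Lemma 10.** *At most $9\,\mathrm{OPT}/\gamma$ positive edges are untrusted. At most $28\gamma\,\mathrm{OPT}$ trusted edges are cut by $\mathcal C^*$.*

*Proof.* At most $\mathrm{OPT}$ positive edges are cut. Let $uv$ be an untrusted edge inside a cluster $C$, with $c(u)\le c(v)$. Then $|N[u]\triangle N[v]|\le2c(v)$ and $|N[u]\cap N[v]|\ge|C|-2c(v)$. Hence $|C|\le4c(v)/\gamma$. Charging the edge to $v$ shows that there are at most $8\,\mathrm{OPT}/\gamma$ such edges, which proves the first claim.

For the second claim, fix $v$. Let $T$ be the set of $u\notin C(v)$ such that $uv$ is trusted and $c(u)\le c(v)$. For $u\in T$, every member of $N[u]\cap N[v]$ lies outside $C(u)$ or outside $C(v)$. Thus $|N[u]\cap N[v]|\le2c(v)$, and
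$$|N[u]\triangle N[v]|\le\beta:=2\gamma c(v).$$

Put $s(x,y)=1$ if $y\in N[x]$ and $s(x,y)=-1$ otherwise, and extend $s$ to sets by summation. The clustering $\mathcal C^*$ maximises $\sum_Cs(C,C)$ among clusterings with at most $k$ clusters. Moving $v$ into $C(u)$ cannot help, so $s(v,C(v))\ge s(v,C(u))$. It follows that
$$s(u,C(v))-s(u,C(u))\ge-2\beta\qquad(u\in T).$$

Since $T\subseteq N[v]$, each $u\in T$ has at most $\beta$ negative pairs in $T$. Moving all of $T$ into $C(v)$ creates no new cluster. It changes the objective by
$$2\sum_{u\in T}\big(s(u,C(v))-s(u,C(u))\big)+s(T,T)+\sum_Cs(T\cap C,T\cap C).$$
This is at least $-4\beta|T|+|T|(|T|-2\beta)-\beta|T|$. Optimality gives $|T|\le7\beta=14\gamma c(v)$. Now sum over $v$. ∎

### 3.2 Denoising one edge

Encode Yes as $1$ and No as $0$, and put $Y_{xy}=(\text{answer on }xy-p)/(1-2p)$, with $Y_{xx}=1$. Its mean $X_{xy}$ is the indicator of $C(x)=C(y)$. Let $Z=Y-X$, and extend $X,Y,Z$ to sets by summation.

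The Kearns–Saul inequality [KSa, BK] states that a Bernoulli variable $\xi$ with mean $p$ satisfies
$$\mathbb E\,e^{t(\xi-p)}\le\exp\Big(\frac{(1-2p)t^2}{4\ln((1-p)/p)}\Big)\qquad\text{for all real }t.$$
So $\mathbb Ee^{tZ_{xy}}\le e^{t^2/(4J)}$. For coefficients $a_e$ on distinct pairs $e$, this gives
$$\Pr\Big[\Big|\sum_ea_eZ_e\Big|\ge z\Big]\le2\exp\Big(-Jz^2\Big/\sum_ea_e^2\Big).\tag{1}$$

> $\mathsf{Test}(u,v)$
>
> (1) Let $W=N(v)\setminus\{u\}$ and $r=\lceil4\ell/\eta^2\rceil$. Choose a uniform subset $R\subseteq W$ of size $\min(r,|W|)$.
>
> (2) Call an $\ell$-subset $S\subseteq R$ a *seed* if $Y(S,S)\ge0.99\ell^2$. Greedily choose a maximal family $\mathcal M$ of seeds with $Y(S,S')<\ell^2/2$ for all distinct $S,S'\in\mathcal M$.
>
> (3) Answer Yes if some $S\in\mathcal M$ has both $Y(u,S)\ge\ell/2$ and $Y(v,S)\ge\ell/2$. Otherwise answer No.

The test makes $O(r^2)$ queries and takes time $(1/\varepsilon)^{O(\ell)}\mathrm{poly}(n)$.

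**Lemma 11.** *If $C(u)\ne C(v)$, the test answers Yes with probability at most $3\eta$. If $C(u)=C(v)$ and $|W\cap C(v)|\ge\max(\ell,\eta|W|)$, it answers No with probability at most $3\eta$.*

*Proof.* Condition on $R$. There are at most $(14/\eta^2)^{2\ell}$ pairs of $\ell$-subsets $S,S'\subseteq R$. The squared coefficients in $Z(S,S')$ sum to at most $2\ell^2$. By (1), each pair has $|Z(S,S')|>\ell^2/100$ with probability at most $2e^{-J\ell^2/20000}$. Recall that $J\ell\ge A\ln(1/\varepsilon)$. For large $A$, no such pair exists except with probability $\eta$. Assume that none exists.

Every seed then satisfies $\sum_C|S\cap C|^2=X(S,S)\ge0.98\ell^2$. So at least $0.98\ell$ of its vertices lie in one cluster, which we call its *home*. Conversely, every $\ell$-subset of $R$ inside a cluster is a seed.

Seeds with the same home have $X(S,S')\ge0.96\ell^2$, and seeds with different homes have $X(S,S')\le0.04\ell^2$. Hence the members of $\mathcal M$ have distinct homes, and every cluster with at least $\ell$ vertices in $R$ is one of these homes. In particular, $|\mathcal M|\le r/(0.98\ell)\le6/\eta^2$.

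The answers between $\{u,v\}$ and $R$ are independent of the answers inside $R$. By (1), except with probability $24\eta^{-2}e^{-0.16J\ell}\le\eta$, we have $|Z(x,S)|<0.4\ell$ for both $x\in\{u,v\}$ and all $S\in\mathcal M$. In that case $Y(x,S)\ge\ell/2$ exactly when $x$ lies in the home of $S$. This proves the first claim.

For the second claim, it remains to show that $|R\cap C(v)|\ge\ell$ except with probability $\eta$. This is immediate if $R=W$. Otherwise $|R\cap C(v)|$ is hypergeometric with mean at least $4\ell/\eta$ and variance at most its mean. Chebyshev's inequality gives the bound. ∎

Put $f=|H\setminus\mathcal C^*|$ and $g=|(E\cap\mathcal C^*)\setminus H|$.

**Lemma 12.** *We have $\mathbb Ef=O(\varepsilon^5\mathrm{OPT})$ and $\mathbb Eg=O(\varepsilon\,\mathrm{OPT})+\ell n_L$. If $p\le\eta$, the term $\ell n_L$ can be dropped.*

*Proof.* At most $28\gamma\,\mathrm{OPT}$ cut edges are trusted. Each of the other cut edges, of which there are at most $\mathrm{OPT}$, enters $H$ with probability at most $3\eta$. This bounds $\mathbb Ef$.

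An uncut edge can be missed only if it is untrusted. If $p\le\eta$, or if the edge meets the condition of Lemma 11, it is missed with probability at most $3\eta$. By Lemma 10, such edges contribute $O(\eta\,\mathrm{OPT}/\gamma)=O(\varepsilon\,\mathrm{OPT})$ to $\mathbb Eg$.

It remains to count the uncut edges $uv$ that fail the condition. Put $e(v)=|N(v)\cap C(v)|$, so that $|W\cap C(v)|=e(v)-1$. There are at most $e(v)$ such edges tested at $v$, and we distinguish two cases.

- Suppose $e(v)>\ell$ and $e(v)-1<\eta|W|$. Then $e(v)\le2\eta(e(v)+c(v))$, so $e(v)\le4\eta c(v)$.
- Suppose $e(v)\le\ell$. Vertices of this kind with $|C(v)|\le L$ contribute at most $\ell n_L$ in total. If $|C(v)|>3\ell/\varepsilon$, then $c(v)\ge\ell/\varepsilon$, so $e(v)\le\varepsilon c(v)$. If $k$ is slack, making $v$ a singleton cannot help, so $|C(v)|\le2e(v)+1\le3\ell$.

Summing over $v$ completes the proof. ∎

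### 3.3 From the filtered edges to a clustering

The clustering $\mathcal C^*$ may join pieces that have no positive edges between them, and we do not try to recover those decisions. It is enough for $\mathcal F$ to be nearly correct on the pairs where $E$ and $\mathcal C^*$ agree. Let $\mathrm{err}$ be the number of pairs on which $E$ and $\mathcal C^*$ agree and $\mathcal F$ differs from both.

**Lemma 13.** *Given $H$, we have $\mathbb E\,\mathrm{err}=O(\varepsilon\,\mathrm{OPT}+f/\varepsilon^4+g)$.*

*Proof.* In step (3), the weighted cost of $\mathcal C^*$ is at most $f+\varepsilon^2(\mathrm{OPT}+g)$. By (K1),
$$\mathbb E\big[|H\setminus\mathcal F_0|+\varepsilon^2|\mathcal F_0\setminus H|\big]\le\big(3+4\ln(1/\varepsilon)\big)\big(f+\varepsilon^2(\mathrm{OPT}+g)\big).$$

In each split of step (4), the number of separated pairs in $H$ is at most $2\varepsilon^2$ times the number of separated pairs outside $H$. No pair is separated twice. So
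$$|H\setminus\mathcal F|\le|H\setminus\mathcal F_0|+2\varepsilon^2|\mathcal F_0\setminus H|.$$

At termination, every cut inside a cluster $F$ of $\mathcal F$ has $H$-density at least $\varepsilon^4/9$. Apply this to the cuts $(F\cap C,\,F\setminus C)$ and sum over all $F$ and all clusters $C$ of $\mathcal C^*$. This gives $|\mathcal F\setminus\mathcal C^*|\le9f/\varepsilon^4$.

Finally, $\mathrm{err}\le|\mathcal F\setminus\mathcal C^*|+g+|H\setminus\mathcal F|$. Combining these bounds proves the lemma. ∎

*Proof of Theorem 1.* Checking each pair separately gives
$$|E\triangle\mathcal F|+|\mathcal F\triangle\mathcal C^*|=\mathrm{OPT}+2\,\mathrm{err}.\tag{2}$$
The clustering $\mathcal C^*$ is feasible in step (5). So the output $\mathcal C$ satisfies $|\mathcal F\triangle\mathcal C|\le(1+\varepsilon)|\mathcal F\triangle\mathcal C^*|$. By the triangle inequality and (2),
$$\mathrm{cost}(\mathcal C)\le(1+\varepsilon)(\mathrm{OPT}+2\,\mathrm{err}).$$
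Lemmas 12 and 13 give the stated expectation. Every step is polynomial for fixed $p,\varepsilon,\ell$. By Lemma 10, the number of queries is at most $\mathrm{OPT}\cdot\mathrm{poly}(\ell/\varepsilon)$. ∎

*Proof of Corollary 3.* The lower bounds follow from Theorem 2, using $m=1$ and $e^{-J}\ge p$ for the first row. For the upper bounds, apply Theorem 1 as follows.

- In the first row, take $\varepsilon=p^{1/6}$. This also covers the other rows for $m\le3$, using $p\le e^{-J}$.
- In the second row, take $\ell=\lceil AJ^{-1}\ln m\rceil$ and $\varepsilon=4\ell/m$. Then $L<m$, so $n_L=0$.
- In the third row, take $\ell=\lfloor(m-1)/3\rfloor\ge m/6$ and $\varepsilon=e^{-J\ell/A}$. Again $L<m$.

If the chosen $\varepsilon$ exceeds $1/2$, use the constant-factor algorithm of [DGRWW] instead. Markov's inequality applied to $\mathrm{cost}(\mathcal C)-\mathrm{OPT}\ge0$ gives success probability $2/3$. ∎

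**Remark (fully polynomial running time).** If $k$ is slack, the running time can also be made polynomial in $1/\varepsilon$ and $1/(1-2p)$, at the price of a larger $\ell$. Take $\ell=\lceil4\eta^{-3}(1-2p)^{-4}\rceil$. Replace $\mathsf{Test}$ by a common-neighbour test as in [MS]: answer Yes if $|W|\ge\ell$ and $\sum_{w\in W}Y_{uw}Y_{vw}\ge\eta|W|/2$.

The terms of this sum are independent, have means $X_{uw}X_{vw}$, and are bounded by $(1-2p)^{-2}$. So Chebyshev's inequality gives Lemma 11. Since $k$ is slack, $|E\triangle\mathcal F|\ge\mathrm{OPT}$, and (2) gives $|\mathcal F\triangle\mathcal C^*|\le2\,\mathrm{err}$. The greedy algorithm in (K3) then yields cost at most $\mathrm{OPT}+4\,\mathrm{err}$. In expectation this is $(1+O(\varepsilon))\mathrm{OPT}+O(k\ell^2)$.

## 4 Conclusion and Open Problems

Any constant rate of persistent errors rules out an approximation scheme for $\mathsf{MinDisAgree}[k]$ in the SSAC framework, unless $\mathsf{NP}=\mathsf{RP}$. A faulty oracle nevertheless reduces the loss to $\varepsilon\,\mathrm{OPT}$ plus a constant per cluster. As the clusters grow, the excess ratio decays exponentially when $k$ is slack, and only about linearly in the inverse cluster size in general.

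Several questions remain. We have not determined the constants in the exponents of Corollary 3, nor whether the logarithm in its second row is needed. Our hard instances have many optimal clusterings, and the proof uses the oracle's freedom to hold any one of them. It would be interesting to understand instances with a unique optimum. Finally, our algorithm makes a number of queries proportional to $\mathrm{OPT}$. We do not know whether the same guarantee is possible with $O_{\varepsilon,p}(k)$ faulty queries.
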